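\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Edge Bounds for Maximally $r$-Robust Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $r$-robustness of a communication graph governs how many misbehaving agents a consensus protocol can withstand. Lee and Panagou proved that the fewest edges in a simple undirected $r$-robust graph is $3r(r-1)/2$ on $2r-1$ nodes and $\lfloor (r(3r-2)+2)/2\rfloor$ on $2r$ nodes. We give a short, self-contained proof of both results for every $r\geq1$. (a) Both lower bounds are read off from one ordering of the nodes. The first needs no structural lemma, and its proof applies to any number of nodes. The second needs a large clique, which we find by comparing a maximum clique with a maximum clique of the remaining nodes. (b) We check directly that the known constructions attain the bounds.
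\end{abstract}

\section{Introduction}
Agents that run a consensus protocol can be led astray by a few neighbors that report false values. The Weighted Mean-Subsequence-Reduced (W-MSR) algorithm guards against this by discarding extreme values. It succeeds when the communication graph is $(2F+1)$-robust and each normal agent has at most $F$ misbehaving neighbors \cite{LeBlanc13}. A graph on $n$ nodes is at most $\lceil n/2\rceil$-robust. Since links are costly, one would like to reach this level with as few edges as possible.

Salda\~na et al.\ \cite{Saldana16} studied sparse networks that tolerate one malicious agent, and Guerrero-Bonilla et al.\ \cite{Guerrero17} constructed robust graphs with the fewest nodes. Lee and Panagou \cite{LP24} determined the fewest edges at maximum robustness: an $r$-robust graph needs $3r(r-1)/2$ edges if $n=2r-1$ and $\lfloor (r(3r-2)+2)/2\rfloor$ edges if $n=2r$, and both numbers are attained.

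For $n=2r-1$, their proof builds an $(r+1)$-clique by repeated exchanges of nodes and then counts the other edges. For $n=2r$, it builds a clique of $\lfloor (r+4)/2\rfloor$ nodes by an induction that tracks a growing family of overlapping cliques through nested cases. A second exchange procedure turns the clique into a dense subgraph, and a third procedure counts the other edges. Their later paper \cite{LP25}, which also treats $(r,s)$-robustness, uses the same chain of lemmas and places the proof of the even-case clique bound in an appendix on account of its length. We know of no other proof. Both papers also state the first bound for arbitrary $n$. They deduce it from the assertion, not proved there, that more nodes require more edges.

\emph{Contributions:} (a) We replace the exchange and counting procedures by one inequality (Lemma~\ref{lem:next}) and one sum. This proves the first bound for every $n$, with no appeal to monotonicity. (b) We replace the clique induction by a short extremal argument (Lemma~\ref{lem:clique}). The second bound is then the same sum, plus one for each node of the clique after the first. The other necessary subgraphs of \cite{LP24} are no longer needed, and they come out as by-products.

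The bounds, the necessary subgraphs and the constructions are those of \cite{LP24}. Two ingredients of our proof also appear there: charging $r$ edges to each of the last nodes in turn, and separating two equal cliques by a balanced partition. The first step of Lemma~\ref{lem:clique} is the complementary form of a familiar fact in domination theory: two successively chosen maximal independent sets together form a $2$-dominating set (see \cite{Fujisawa08} for related bounds). Listing nodes by their number of earlier neighbors is also a standard device \cite{TY84}. The proofs below rely on no cited result.

\emph{Organization:} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:construction} shows that they are attained, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}
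Every graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, simple and undirected, with $n=|\mathcal V|\geq1$ nodes. Throughout, $r$ is a positive integer. A \emph{$k$-clique} is a set of $k$ pairwise adjacent nodes, and a \emph{maximum clique} is a clique of largest size.

\subsubsection{Fundamentals of $r$-Robustness}
We use the following two notions from \cite{LeBlanc13}.

\begin{definition}[\textbf{$r$-reachable}]
A set $S\subseteq\mathcal V$ is $r$-reachable if one of its nodes has at least $r$ neighbors in $\mathcal V\setminus S$.
\end{definition}

\begin{definition}[\textbf{$r$-robust}]
A graph is $r$-robust if, among any two disjoint nonempty sets of nodes, at least one is $r$-reachable. By convention, the one-node graph is $r$-robust only for $r=1$.
\end{definition}

Splitting the nodes as evenly as possible shows that an $r$-robust graph has $r\leq\lceil n/2\rceil$. We may therefore write
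\[
n=2r-1+d,\qquad d\geq0 .
\]
Maximum robustness corresponds to $d\in\{0,1\}$.

\section{Lower Bounds on the Number of Edges}
\label{sec:lower}
Both bounds rest on the following observation.

\begin{lemma}
\label{lem:next}
Let $\mathcal G$ be an $r$-robust graph with $2r-1+d$ nodes. For every $T\subsetneq\mathcal V$, some node outside $T$ has at least $\min\{r,|T|-d\}$ neighbors in $T$.
\end{lemma}

\begin{proof}
If $|T|\geq r+d$, fewer than $r$ nodes lie outside $T$, so $T$ is not $r$-reachable. Hence $\mathcal V\setminus T$ is $r$-reachable, which is the claim.

Let $|T|<r+d$. The claim is trivial for $r=1$. For $r\geq2$, enlarge $T$ to a set $T'$ of $r+d<n$ nodes. By the first case, a node outside $T'$ has at least $r$ neighbors in $T'$. At least $r-|T'\setminus T|=|T|-d$ of them lie in $T$.
\end{proof}

Given a clique $C$, possibly empty, list the nodes as $v_0,\dots,v_{n-1}$ in the following way. Put the nodes of $C$ first. Then repeatedly append the node that Lemma~\ref{lem:next} provides when $T$ is the set of nodes already listed. Let $b_t$ be the number of neighbors of $v_t$ among its $t$ predecessors. Counting each edge at its later end gives $|\mathcal E|=\sum_t b_t$, and
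\begin{equation}
\label{eq:order}
\begin{aligned}
b_t&\geq\min\{r,t-d\} &&\text{for all } t,\\
b_t&=t &&\text{for } t<|C|.
\end{aligned}
\end{equation}

\subsection{Case 1: $2r-1$ or More Nodes}

\begin{thm}
\label{thm:odd}
Every $r$-robust graph, in particular every one with $2r-1$ nodes, satisfies
\[
|\mathcal E|\geq\frac{3r(r-1)}2 .
\]
\end{thm}

\begin{proof}
Take $C=\emptyset$ and sum \eqref{eq:order} over $d\leq t\leq n-1$. With $j=t-d$, we find that $|\mathcal E|$ is at least
\begin{equation}
\label{eq:sum}
\sum_{j=0}^{2r-2}\min\{r,j\}=\binom r2+r(r-1)=\frac{3r(r-1)}2 .
\end{equation}
\end{proof}

\subsection{Case 2: $2r$ Nodes}
Here $d=1$. In this case the sum \eqref{eq:sum} improves if the list starts with a large clique.

\begin{lemma}
\label{lem:clique}
Every $r$-robust graph with $2r$ nodes contains a clique of $\lfloor r/2\rfloor+2$ nodes.
\end{lemma}

\begin{proof}
For $r=1$ the two nodes must be adjacent, so let $r\geq2$. Let $A$ be a maximum clique of $\mathcal G$, let $B$ be a maximum clique of the subgraph induced by $\mathcal V\setminus A$, and put $T=A\cup B$.

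First, $|A|+|B|\geq r+2$. Otherwise $|T|\leq r+1<2r$, and Lemma~\ref{lem:next} gives a node outside $T$ that is adjacent to all but at most one node of $T$. This node is adjacent to all of $A$ or to all of $B$, contrary to the choice of $A$ or of $B$.

Second, $|A|\geq|B|+1$. Otherwise $A$ and $B$ are both maximum cliques of $\mathcal G$. Being disjoint and of equal size, they extend to a partition of $\mathcal V$ into two sets of $r$ nodes, one containing $A$ and the other $B$. One of these sets is $r$-reachable, so it has a node adjacent to the whole of the other set. This node enlarges $A$ or $B$, a contradiction.

Adding the two inequalities gives $2|A|\geq r+3$, that is, $|A|\geq\lfloor r/2\rfloor+2$.
\end{proof}

\begin{thm}
\label{thm:even}
Every $r$-robust graph with $2r$ nodes satisfies
\[
|\mathcal E|\geq\frac{3r(r-1)}2+\left\lfloor\frac r2\right\rfloor+1
=\left\lfloor\frac{r(3r-2)+2}2\right\rfloor .
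\]
\end{thm}

\begin{proof}
Let $C$ be the clique of Lemma~\ref{lem:clique}. By \eqref{eq:order}, $b_t\geq\min\{r,t-1\}$ for $1\leq t\leq2r-1$, and these lower bounds add up to \eqref{eq:sum}. For $1\leq t<|C|$, the value $b_t=t$ exceeds its lower bound by at least one. Hence $|\mathcal E|\geq 3r(r-1)/2+|C|-1$.
\end{proof}

This completes the proof of the lower bounds. The same lists also exhibit the other two necessary subgraphs of \cite{LP24}.

\begin{corollary}
\label{cor:structure}
Let $\mathcal G$ be $r$-robust. If $n=2r-1$ and $r\geq2$, then $\mathcal G$ contains an $(r+1)$-clique. If $n=2r$, then some $r+1$ nodes span at least $\lfloor(r^2+2)/2\rfloor$ edges.
\end{corollary}

\begin{proof}
Take $v_0,\dots,v_r$. If $d=0$, then \eqref{eq:order} gives $b_t=t$ for all $t\leq r$. If $d=1$, use the list of Theorem~\ref{thm:even}. Since $|C|\leq r+1$, these nodes span at least $\sum_{t=1}^r(t-1)+|C|-1=\lfloor(r^2+2)/2\rfloor$ edges.
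\end{proof}

\section{Construction of Graphs Attaining the Bounds}
\label{sec:construction}
We now verify the two families of \cite{LP24}. The first is a special case of the construction in \cite{Guerrero17}.

\begin{prop}
\label{prop:odd}
Let $n=2r-1$. Join each node of a set $K$ of $r-1$ nodes to every other node, and place a tree on the $r$ nodes outside $K$. The resulting graph is $r$-robust and attains the bound of Theorem~\ref{thm:odd}.
\end{prop}

\begin{proof}
The number of edges is $\binom{r-1}2+r(r-1)+(r-1)=3r(r-1)/2$. Of two disjoint nonempty sets, the smaller one, $S$, has at most $r-1$ nodes. If $S$ meets $K$, a node of $S\cap K$ is adjacent to all $n-|S|\geq r$ nodes outside $S$. Otherwise $S$ is a proper subset of the nodes of the tree, so a tree edge leaves $S$. Its end in $S$ is also adjacent to all of $K$, and so has at least $r$ neighbors outside $S$.
\end{proof}

\begin{prop}
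\label{prop:even}
Let $n=2r$. Starting with no edges, join each node of a set $K$ of $r$ nodes to every other node. Then delete $\lfloor(r-1)/2\rfloor$ disjoint edges inside $K$. The resulting graph is $r$-robust and attains the bound of Theorem~\ref{thm:even}.
\end{prop}

\begin{proof}
The number of edges is
\[
\binom r2+r^2-\left\lfloor\frac{r-1}2\right\rfloor
=\frac{3r(r-1)}2+\left\lfloor\frac r2\right\rfloor+1 .
\]
Consider two disjoint nonempty sets. Suppose one of them, $S$, has at most $r-1$ nodes. If $S$ meets $K$, a node of $S\cap K$ has at least $n-|S|-1\geq r$ neighbors outside $S$. If not, every node of $S$ is adjacent to the $r$ nodes of $K$.

Otherwise both sets have $r$ nodes and partition $\mathcal V$. The deleted edges cover at most $r-1$ nodes of $K$, so some node is still adjacent to all others. The set containing it is $r$-reachable.
\end{proof}

\begin{remark}
A maximum clique in Proposition~\ref{prop:odd} has $r+1$ nodes when $r\geq2$. In Proposition~\ref{prop:even} it has $r-\lfloor(r-1)/2\rfloor+1=\lfloor r/2\rfloor+2$ nodes. Thus the clique sizes in Corollary~\ref{cor:structure} and Lemma~\ref{lem:clique} cannot be increased.
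\end{remark}

\section{Conclusion}
\label{sec:concl}
We have reproved the exact minimum number of edges in an $r$-robust graph on $2r-1$ and on $2r$ nodes, using one node ordering and one comparison of two cliques. The same ordering shows that $3r(r-1)/2$ edges are necessary for any number of nodes. It does not determine the exact minimum when $n>2r$, the case proposed for future work in \cite{LP24}.

\begin{thebibliography}{9}
\bibitem{LeBlanc13}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{Saldana16}
D.~Salda\~na, A.~Prorok, M.~F.~M. Campos, and V.~Kumar, ``Triangular networks for resilient formations,'' in \emph{Proc. Int. Symp. Distributed Autonomous Robotic Systems}, 2016.

\bibitem{Guerrero17}
L.~Guerrero-Bonilla, A.~Prorok, and V.~Kumar, ``Formations for resilient robot teams,'' \emph{IEEE Robot. Autom. Lett.}, vol.~2, no.~2, pp.~841--848, 2017.

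\bibitem{LP24}
H.~Lee and D.~Panagou, ``Construction of the sparsest maximally $r$-robust graphs,'' arXiv:2409.19465, 2024.

\bibitem{LP25}
H.~Lee and D.~Panagou, ``Minimal construction of graphs with maximum robustness,'' arXiv:2507.00415, 2025.

\bibitem{Fujisawa08}
J.~Fujisawa, A.~Hansberg, T.~Kubo, A.~Saito, M.~Sugita, and L.~Volkmann, ``Independence and 2-domination in bipartite graphs,'' \emph{Australas. J. Combin.}, vol.~40, pp.~265--268, 2008.

\bibitem{TY84}
R.~E. Tarjan and M.~Yannakakis, ``Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs,'' \emph{SIAM J. Comput.}, vol.~13, no.~3, pp.~566--579, 1984.
\end{thebibliography}

\end{document}
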